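# Open-Loop Stabilisation of Thin-Film Flow by a Vibrating Flexible Topography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscous film on a one- or two-dimensional flexible substrate driven by a distributed force. The film obeys the no-slip lubrication equation with gravity and a smooth disjoining pressure, and its back-reaction on the substrate is neglected. We prove that an unstable film can be stabilised without being measured. Fix a positive target profile, a tolerance, and a bounded set of uniformly positive initial films with the volume of the target. Then one force, chosen in advance, brings all these films within the tolerance in any prescribed time and holds them there for ever. No film ruptures, and all converge to the same time-periodic state at a prescribed exponential rate. The force is large and oscillatory, but the wall displacement is arbitrarily small. The proof rests on a rigorous averaged equation, in which a standing wave of the wall produces a diffusion that changes sign at an explicit frequency. We also show that, on finite time intervals, superposed waves approximately reproduce any smooth local feedback flux that is affine in the thickness gradient.

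## 1. Introduction

Coating processes require a liquid layer to keep a prescribed shape. This is difficult when the layer hangs beneath its substrate or is subject to van der Waals attraction, since small disturbances then grow into drops or holes. The usual remedy is feedback. It has been developed for the Kuramoto–Sivashinsky equation [5], for long-wave models [17], and for simulations of three-dimensional films [8]. All these methods require the interface to be observed while it evolves.

Alrashidy, Kalogirou, Kalise and van der Zee [1] proposed to control the film by forcing a flexible substrate. They computed open-loop controls for given initial films and finite horizons, and left feedback as future work. Linear theory suggests that feedback is indispensable. After linearisation about a flat film the force enters additively, so it has no effect on the difference between two solutions. We show that the nonlinear equation behaves differently: the dependence of the mobility on the thickness can replace the sensor.

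Stabilisation by oscillation is a classical idea [13], also for parabolic equations [3], and small-scale random transport is known to generate diffusion [4]. For films, the closest work derives averaged equations formally for a rigidly vibrated substrate [10, 16]. That mechanism needs inertia, which is absent here. Pumping by travelling wall waves was studied in [14]. Global controllability is known for some semilinear fourth-order equations [6, 12], with controls that depend on the initial state. Even positivity of the unforced, purely capillary, one-dimensional no-slip film was proved only recently [7]. We do not use that result.

**Novelty and contributions.** We work in the regime of all the computations in [1], where the film exerts no force on the wall.

1. We construct one eventually periodic force that steers a whole bounded set of uniformly positive films of equal volume close to any positive target of that volume, and stabilises them there (Theorem 3.1). The same force works for a bounded range of Bond numbers and smooth potentials. A flat target needs only one scalar actuator.
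2. We derive and justify an averaged equation for a film on a rapidly vibrating wall. The approximation is uniform for all time when the averaged solution is linearly exponentially stable (Theorem 4.1).
3. We show that, on finite time intervals and along smooth positive solutions, open-loop forcing can imitate any additional flux $-d(t,x,h)\nabla h+q(t,x,h)$, with $d$ of either sign (Theorem 3.2).

Section 2 presents the model, and Section 3 states the control results. Section 4 proves the averaging theorem, and Section 5 constructs the controls. Section 6 discusses limitations. The averaged flux is computed in Appendix A.

## 2. Model of thin-film flow over a vibrating topography

### 2.1. State equation

Let $N\in\{1,2\}$ and $\mathbb T=(\mathbb R/2L\mathbb Z)^N$. The film thickness $h$ and the topography $s$ satisfy

$$
h_t+\nabla\cdot(h^3\nabla p)=0,\qquad p=\Delta(h+s)+g(h)+Bs,\qquad h(0)=h_0, \tag{2.1}
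$$

$$
s_t-\nu\Delta s=f,\qquad s(0)=0. \tag{2.2}
$$

For $N=1$ this is the system of [1] with coupling constant $\gamma=0$, after rescaling $t$ and $f$. Here $\nu>0$, $B$ is the Bond number, and $g(h)=Bh-C_a\phi'(h)$, where $C_a$ is the capillary number and $\phi$ is the interface potential.

The pair $(B,g)$ ranges over a set $\mathscr P$ that is bounded in $\mathbb R\times C^\infty(0,\infty)$. This means that $B$ is bounded and that each derivative of $g$ is uniformly bounded on compact intervals. The unregularised van der Waals potential $\phi=-A/(2h^2)$ is allowed.

A function is *even* if it is invariant under each reflection $x_k\mapsto-x_k$. Even data and even forces give even solutions. These satisfy the Neumann conditions of [1] on $(0,L)^N$.

Any smooth $s$ with $s(0)=0$ is produced by the force $f=s_t-\nu\Delta s$. We may therefore design $s$ directly.

### 2.2. Functional setting

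We write $\|\cdot\|_k$ for the norm of $H^k(\mathbb T)$, and $C_b^\infty$ for smooth functions with all derivatives bounded. The *mean* of a function is its mean in $x$. The initial films belong to

$$
\mathcal B(m,R)=\{h_0:\ h_0\text{ has mean }m,\ \ R^{-1}\le h_0\le R,\ \ \|h_0\|_N\le R\}.
$$

For a compact interval $J$, put $X(J)=L^2(J;H^4)\cap H^1(J;L^2)$. This space embeds in $C(J;H^2)$ and in a Hölder space on $J\times\mathbb T$.

All nonlinear fourth-order equations below have the form

$$
U_t+\nabla\cdot\big(U^3\nabla\Delta U-d(t,x,U)\nabla U+q(t,x,U)\big)=0
$$

with smooth $d,q$. We use the following standard facts about uniformly parabolic problems [11, 15]. They hold uniformly for bounded sets of coefficients.

- **(P1)** Data in $\mathcal B(m,R)$ have unique positive solutions on a common time interval. These are equicontinuous, and bounded in $C^\infty$ away from the initial time. A solution continues as long as it is bounded in $H^2$ and bounded away from zero.
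- **(P2)** A positive solution in $X(J)$ with smooth initial value is smooth. Its derivatives are bounded in terms of its $X(J)$ norm, its infimum and its initial value.

We also use unique solvability and interior regularity for linear parabolic equations with smooth coefficients.

## 3. Open-loop control problem

We seek a force that depends neither on the initial film nor on any later measurement.

**Theorem 3.1 (stabilisation without feedback).** *Let $\bar h\in C(\mathbb T)$ be positive with mean $m$, and let $R,T,\eta,\lambda>0$. There is a force $f\in C^\infty([0,\infty)\times\mathbb T)$ such that $f$ and $s$ are time-periodic for $t\ge T$, and $|s|\le\eta$ everywhere. For every $(B,g)\in\mathscr P$ and every $h_0\in\mathcal B(m,R)$, this force has the following properties.*

1. *The solution of (2.1) is global and bounded below by a positive constant.*
2. *$\|h(t)-\bar h\|_\infty\le\eta$ for all $t\ge T$.*
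3. *There is a time-periodic solution $h_{\rm per}$ on $t\geq T$, depending on $(B,g)$ but not on $h_0$, such that $\|h(t)-h_{\rm per}(t)\|_\infty=O(e^{-\lambda t})$.*

*If $\bar h$ is even, so is $f$. If $\bar h$ is constant, then $f=\alpha(t)\sum_k\cos(n\pi x_k/L)$ for some integer $n$ and scalar signal $\alpha$.*

Since $|s|\le\eta$, the observed surface $h+s$ also stays within $2\eta$ of the target. Both terminal objectives considered in [1] are therefore covered.

The force of Theorem 3.1 imitates one particular feedback law. The next result shows that a large class of laws can be imitated.

**Theorem 3.2 (imitation of local feedback).** *Fix $(B,g)$. Let $d$ (scalar) and $q$ (vector) be smooth on $[0,T]\times\mathbb T\times(0,\infty)$ and vanish for $t$ near $0$. Let $\mathscr U$ be a set of solutions of*

$$
U_t+\nabla\cdot\Big(U^3\nabla(\Delta U+g(U))-d(t,x,U)\nabla U+q(t,x,U)\Big)=0 \tag{3.1}
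$$

*that is bounded in $C^\infty([0,T]\times\mathbb T)$ and bounded below by a positive constant. For each $\eta>0$ there is one smooth force, with $|s|\le\eta$, such that for every $U\in\mathscr U$ the solution of (2.1) with $h_0=U(0)$ exists on $[0,T]$ and satisfies $|h-U|\le\eta$.*

## 4. Averaged dynamics

Let $I$ be a compact interval or a closed half-line, with left endpoint $t_*$. Fix finitely many distinct frequencies $\omega_l$, all positive odd multiples of some $\omega_0>0$. Fix scalar envelopes $a_l$ and vector envelopes $b_l=(b_{l,k})_{k\le N}$ in $C_b^\infty(I\times\mathbb T)$ that vanish for $t$ near $t_*$. For $\varepsilon$ with $L/(\pi\varepsilon)\in\mathbb N$, set

$$
s^\varepsilon=\sum_l\sum_{k=1}^N\Big(\varepsilon a_l\cos\frac{x_k}{\varepsilon}\cos\frac{\omega_lt}{\varepsilon^4}+\varepsilon^2b_{l,k}\sin\frac{x_k}{\varepsilon}\sin\frac{\omega_lt}{\varepsilon^4}\Big). \tag{4.1}
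$$

Write (2.1) with $s=s^\varepsilon$ as $\mathcal N^\varepsilon(h)=0$. The averaged equation is

$$
\mathcal N_0(U):=U_t+\nabla\cdot\Big(U^3\nabla(\Delta U+g(U))+\sum_l\big[-a_l^2D_{\omega_l}(U)\nabla U+F_{\omega_l}(U)a_lb_l-E_{\omega_l}(U)a_l\nabla a_l\big]\Big)=0, \tag{4.2}
$$

where, with $z=\omega/U^3$,

$$
D_\omega(U)=\frac{9U}{4}\,\frac{z^2\big((8+N)z^2-(8-N)\big)}{(1+z^2)^3},\qquad
F_\omega(U)=\frac{3U^2z}{2(1+z^2)},\qquad
E_\omega(U)=\frac{6U^2z^2}{(1+z^2)^2}. \tag{4.3}
$$

The diffusion $D_\omega$ is positive exactly when $z^2>(8-N)/(8+N)$. The term containing $F_\omega$ describes peristaltic pumping.

Let $\mathcal L_0=\mathcal N_0'(U)$ be the linearisation at a solution $U$. We assume that every mean-zero solution of $\mathcal L_0V=0$ satisfies

$$
\|V(t)\|_0\le C_0e^{-2\lambda(t-t')}\|V(t')\|_0\qquad(t\ge t') \tag{S}
$$

for some $C_0,\lambda>0$. This is automatic when $I$ is compact.

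**Theorem 4.1 (averaging).** *Let $(B,g)\in\mathscr P$. Let $U\in C_b^\infty(I\times\mathbb T)$ solve (4.2), with $\inf U>0$, and assume (S). Let $h^\varepsilon$ solve $\mathcal N^\varepsilon(h)=0$ with $h^\varepsilon(t_*)=U(t_*)$. There are $\varepsilon_0,C>0$ such that the following hold for $\varepsilon<\varepsilon_0$.*

*(a) The solution $h^\varepsilon$ exists and is positive on all of $I$, and $|h^\varepsilon-U|\le C\varepsilon$.*

*(b) Suppose that $I$ is a half-line, that the envelopes are independent of $t$ for $t\ge T$, and that $U(t)\to\bar U$ in $L^2$. Then $\|h^\varepsilon(t)-h_{\rm per}(t)\|_\infty=O(e^{-\lambda t})$. Here $h_{\rm per}$ is a solution on $t\ge T$, of period $2\pi\varepsilon^4/\omega_0$, that depends on $U$ only through $\bar U$.*

*The constants $\varepsilon_0,C$ depend only on $I,\mathbb T,\mathscr P,C_0,\lambda$, the frequencies and envelopes, and bounds for $1/U$, $U$ and the derivatives of $U$.*

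The difficulty is that the linearisation of $\mathcal N^\varepsilon$ has coefficients of size $\varepsilon^{-3}$, so Gronwall's inequality loses a factor $\exp(C\varepsilon^{-3}t)$. We replace this by a polynomial loss. We use two-scale expansions [2] and, as in operator estimates for homogenisation [18], apply the correctors only to a smoothed function.

### 4.1. Two-scale expansion

In this subsection $U\in C_b^\infty$ is any function with positive infimum, not necessarily a solution. The *order* of $\partial_t^i\partial_x^\alpha$ is $4i+|\alpha|$. An expression has order at most $n$ if it contains no derivative of $U$ of higher order.

Introduce $y=x/\varepsilon$ and $\tau=t/\varepsilon^4$, and let $\langle\cdot\rangle$ denote the average over $(\tau,y)$. Put $\mathsf D=\nabla_y+\varepsilon\nabla_x$, and write (4.1) as $S=\varepsilon s_1+\varepsilon^2s_2$. On functions of $(t,x,\tau,y)$, the operator $\varepsilon^4\mathcal N^\varepsilon$ becomes

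$$
(\partial_\tau+\varepsilon^4\partial_t)h+\mathsf D\cdot\Big(h^3\mathsf D\big(\mathsf D^2(h+S)+\varepsilon^2g(h)+\varepsilon^2BS\big)\Big). \tag{4.4}
$$

Insert the formal series $h=U+\sum_{n\ge1}\varepsilon^nh_n$. The coefficient of $\varepsilon^0$ vanishes. The coefficient of $\varepsilon^n$ is

$$
(\partial_\tau+U^3\Delta_y^2)h_n+r_n,
$$

where $r_n$ is determined by $U,h_1,\dots,h_{n-1}$. The symbol $i\omega+U^3|\xi|^4$ vanishes only at $(\omega,\xi)=0$. So there is a unique $h_n$ with $\langle h_n\rangle=0$ for which this coefficient equals $\langle r_n\rangle$.

By induction, $h_n$ and $r_n$ are trigonometric polynomials in $(\tau,y)$. Their coefficients are smooth local expressions in $U$ of order at most $n$, because in (4.4) each $\nabla_x$ carries a factor $\varepsilon$ and $\partial_t$ carries $\varepsilon^4$.

The resulting series (4.4) equals its own average. That average is $\varepsilon^4(U_t+\nabla_x\cdot\langle j\rangle)$, where $j$ is the series for the flux $h^3\nabla p$. Appendix A shows that $\langle j\rangle$ contains no negative powers of $\varepsilon$, and that its leading term is the flux in (4.2). Hence (4.4) equals

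$$
\varepsilon^4\sum_{n\ge0}\varepsilon^n\mathcal N_n(U),
$$

where $\mathcal N_n$ has order at most $n+4$ and is a divergence for $n\ge1$. Near $t_*$ we have $h_n=\mathcal N_n=0$ for $n\geq1$.

Let $\mathbb P$ remove the mean in $x$, and define

$$
\mathcal C_\varepsilon(U)=U+\mathbb P\sum_{n=1}^{16}\varepsilon^nh_n\big(t,x,t/\varepsilon^4,x/\varepsilon\big),\qquad \mu=\varepsilon^{-4/5}.
$$

A *weight* is a positive locally Lipschitz function $w(t)$ with $|w'|\le\lambda w$. Set

$$
\|v\|_w=\|wv\|_{L^2(I\times\mathbb T)},\qquad \|v\|_{w,4}=\|v_t\|_w+\sum_{|\alpha|\le4}\|\partial_x^\alpha v\|_w .
$$

All constants below are independent of the weight.

**Lemma 4.2.** *The following hold uniformly when $U$ and $1/U$ range over bounded subsets of $C_b^\infty$.*

*(i) $\mathcal N^\varepsilon(\mathcal C_\varepsilon(U))=\sum_{n=0}^{12}\varepsilon^n\mathcal N_n(U)+O(\varepsilon^{13})$ in $L^\infty$.*

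*(ii) Suppose that $\|\partial W\|_w\le C_r\mu^{(r-4)_+}$ for every $r\geq 0$ and every derivative $\partial$ of order $r$. Then $v=\mathcal C_\varepsilon'(U)W$ has the same mean as $W$, and*

$$
\|v\|_{w,4}\le C\varepsilon^{-3},\qquad
\big\|(\mathcal N^\varepsilon)'(\mathcal C_\varepsilon(U))\,v-\mathcal N_0'(U)W\big\|_w\le C\varepsilon^{1/5}.
$$

*Proof.* First omit $\mathbb P$. Taylor's formula in $\varepsilon$, applied to (4.4), gives the identity in (i) with remainder $\varepsilon^{13}\mathcal R$. Here $\mathcal R$ is a smooth function of $\varepsilon,t,x,\tau,y$ and of the derivatives of $U$ of order at most $20$, with uniform bounds.

This identity holds for every $U$, so we may differentiate it in the direction $W$. The term of index $n\ge1$ contributes $O((\varepsilon\mu)^n)$, and the remainder contributes $O(\varepsilon^{13}\mu^{16})$. Both are $O(\varepsilon^{1/5})$.

A derivative of order at most four of $\varepsilon^nh_n'(U)W$ is a sum of terms of size $O(\varepsilon^{n-i}\mu^{(n-i)_+})$ with $0\le i\le4$. Since $n\geq1$, this gives the bound on $v$.

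It remains to show that $\mathbb P$ has a negligible effect. Let $M_n(t,\tau)$ be the mean of $h_n$ over the independent variables $(x,y)$. Let $M_0$ be the mean of $U$, and put $M_n=0$ for $n<0$. Averaging the coefficient of $\varepsilon^n$ in (4.4) over $(x,y)$ shows that $\partial_\tau M_n+\partial_tM_{n-4}$ is independent of $\tau$. By induction, periodicity in $\tau$ and $\langle h_n\rangle=0$, we get $M_n=0$ for all $n\ge1$ and all $U$.

Thus only the modes $e^{i\xi\cdot x/\varepsilon}$ with $\xi\ne0$ contribute to the mean removed by $\mathbb P$. Each integration by parts in $x$ gains a factor $\varepsilon$ in (i), and $\varepsilon\mu=\varepsilon^{1/5}$ in (ii). The removed mean and its time derivative are therefore smaller than every power of $\varepsilon$, in the respective norms. All other quantities are polynomially bounded in $1/\varepsilon$, so the estimates persist. ∎

### 4.2. A polynomial bound for the linearised problem

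**Proposition 4.3.** *Let $U$ be as in Theorem 4.1, and let $U^\varepsilon=U+O(\varepsilon)$ in $C_b^\infty$. Put $h_a=\mathcal C_\varepsilon(U^\varepsilon)$ and $\mathcal L^\varepsilon=(\mathcal N^\varepsilon)'(h_a)$. For small $\varepsilon$ and every mean-zero $\rho$ with $\|\rho\|_w<\infty$, the solution of $\mathcal L^\varepsilon v=\rho$, $v(t_*)=0$, satisfies*

$$
\|v\|_{w,4}\le C\varepsilon^{-3}\|\rho\|_w .
$$

*Proof.* We construct an approximate right inverse. Let $\mathcal L_0V=\rho$ with $V(t_*)=0$. Duhamel's formula, (S) and Young's inequality give $\|V\|_w\le C\|\rho\|_w$. Testing with $w^2\Delta^2V$ and interpolating then gives

$$
\|V\|_{w,4}\le C\|\rho\|_w .
$$

Extend $V$ by zero to $t<t_*$. Let $\mathbb S_\mu$ be the projection onto spatial frequencies of modulus at most $\mu$. Choose $\vartheta\in C_c^\infty(0,1)$ with integral one, and set

$$
V^\flat(t)=\mathbb S_\mu\int\vartheta(u)V(t-\mu^{-4}u)\,du,\qquad V^\sharp=V-V^\flat .
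$$

Both parts have mean zero and vanish at $t_*$. The elementary bounds for Fourier truncation and mollification give

$$
\|\partial V^\flat\|_w\le C_r\mu^{(r-4)_+}\|\rho\|_w,\qquad
\|\partial_x^\alpha V^\sharp\|_w\le C\mu^{|\alpha|-4}\|\rho\|_w,
$$

for $\partial$ of any order $r$ and for $|\alpha|\le4$. Define

$$
Q\rho=\mathcal C_\varepsilon'(U^\varepsilon)V^\flat+V^\sharp .
$$

For the first part, Lemma 4.2(ii) and $U^\varepsilon-U=O(\varepsilon)$ give

$$
\|\mathcal L^\varepsilon\mathcal C_\varepsilon'(U^\varepsilon)V^\flat-\mathcal L_0V^\flat\|_w\le C\varepsilon^{1/5}\|\rho\|_w .
$$

For the second part, let $p_a$ be the function $p$ in (2.1) evaluated at $h_a$. Then

$$
\mathcal L^\varepsilon v=v_t+\nabla\cdot\big(h_a^3\nabla(\Delta v+g'(h_a)v)+3h_a^2v\nabla p_a\big).
$$

We have $|\partial_x^\alpha(h_a-U)|\le C\varepsilon^{1-|\alpha|}$ and $|\partial_x^\alpha p_a|\le C\varepsilon^{-1-|\alpha|}$. So $\mathcal L^\varepsilon-\mathcal L_0$ is a purely spatial operator. Its coefficients of orders $4,3,2,1,0$ are respectively $O(\varepsilon)$, $O(1)$, $O(1)$, $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3})$. Hence

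$$
\|(\mathcal L^\varepsilon-\mathcal L_0)V^\sharp\|_w\le C\big(\varepsilon+\mu^{-1}+\varepsilon^{-2}\mu^{-3}+\varepsilon^{-3}\mu^{-4}\big)\|\rho\|_w\le C\varepsilon^{1/5}\|\rho\|_w .
$$

Adding the two estimates gives

$$
\|\mathcal L^\varepsilon Q\rho-\rho\|_w\le C\varepsilon^{1/5}\|\rho\|_w .
$$

The function $Q\rho$ vanishes at $t_*$ and satisfies $\|Q\rho\|_{w,4}\le C\varepsilon^{-3}\|\rho\|_w$. It has mean zero, and hence so does $\mathcal L^\varepsilon Q\rho$. A Neumann series therefore inverts $\mathcal L^\varepsilon Q$ on mean-zero functions. By uniqueness, $v=Q(\mathcal L^\varepsilon Q)^{-1}\rho$. ∎

### 4.3. Proof of Theorem 4.1

*Approximate solution.* Insert $U^\varepsilon=U+\sum_{n=1}^{12}\varepsilon^nU_n$ into $\sum_{n\le12}\varepsilon^n\mathcal N_n$. The coefficient of $\varepsilon^n$ vanishes if $\mathcal L_0U_n=\rho_n$, where $\rho_n$ is the divergence of a smooth local expression in $U,U_1,\dots,U_{n-1}$.

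Solve these equations successively with $U_n(t_*)=0$. Each $U_n$ has mean zero and vanishes near $t_*$. It is bounded in $L^2(\mathbb T)$ by (S), and so lies in $C_b^\infty$ by interior regularity.

By Lemma 4.2(i), $h_a=\mathcal C_\varepsilon(U^\varepsilon)$ satisfies $\mathcal N^\varepsilon(h_a)=O(\varepsilon^{13})$ and $h_a(t_*)=U(t_*)$. The mean of $h_a$ is constant, so this residual has mean zero.

*Proof of (a).* Write $h^\varepsilon=h_a+v$. We must solve

$$
\mathcal L^\varepsilon v=-\mathcal N^\varepsilon(h_a)-\mathcal Q(v),\qquad v(t_*)=0, \tag{4.5}
$$

where $\mathcal Q(v)=\mathcal N^\varepsilon(h_a+v)-\mathcal N^\varepsilon(h_a)-\mathcal L^\varepsilon v$ is a divergence. Let $J$ run over the unit subintervals of $I$, or let $J=I$ if $I$ is compact.

Since $N\le2$, the norm of $X(J)$ controls $v$ in $L^\infty$, $\nabla v$ in $L_t^\infty L_x^4$, and $\nabla\Delta v$ in $L_t^2L_x^4$. Expanding $h^3\Delta p+3h^2\nabla h\cdot\nabla p$ therefore gives, for $v_1,v_2$ in a fixed small ball of $X(J)$,

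$$
\|\mathcal Q(v_1)-\mathcal Q(v_2)\|_{L^2(J\times\mathbb T)}\le C\varepsilon^{-3}\big(\|v_1\|_{X(J)}+\|v_2\|_{X(J)}\big)\|v_1-v_2\|_{X(J)} . \tag{4.6}
$$

Proposition 4.3, applied with all the weights $e^{-\lambda|t-t_1|}$, gives

$$
\sup_J\|v\|_{X(J)}\le C\varepsilon^{-3}\sup_J\|\mathcal L^\varepsilon v\|_{L^2(J\times\mathbb T)} .
$$

On the ball $\sup_J\|v\|_{X(J)}\le\varepsilon^8$, the fixed-point map for (4.5) thus has size $O(\varepsilon^{10})$ and Lipschitz constant $O(\varepsilon^2)$. Its fixed point yields a positive solution, which is smooth by (P2). This proves (a).

*Proof of (b).* By interpolation and the equation, $U(t)\to\bar U$ with all derivatives, and $\bar U$ is stationary. Write $\mathcal L_0=\partial_t+A(t)$. The coefficients of $A(t)$ converge to those of an operator $\bar A$. Estimate (S) passes to the limit, so $\bar A$ is invertible on mean-zero functions.

Inductively, $\rho_n(t)$ converges to a limit $\bar\rho_n$ determined by $\bar U$. Put $\bar U_n=\bar A^{-1}\bar\rho_n$. Then $\mathcal L_0(U_n-\bar U_n)\to0$, so (S) gives $U_n\to\bar U_n$, again with all derivatives. Consequently $h_a$ is asymptotic to

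$$
\mathcal C_\varepsilon\Big(\bar U+\sum_n\varepsilon^n\bar U_n\Big),
$$

which has period $P=2\pi\varepsilon^4/\omega_0$ and is determined by $\bar U$.

Let $\tilde h$ be either $h^\varepsilon(\cdot+P)$, or the solution associated with another $U$ that has the same limit and obeys the same bounds. For all late $J$, both $h^\varepsilon$ and $\tilde h$ lie within $3\varepsilon^8$ of $h_a$ in $X(J)$. Their difference $v$ has mean zero. Let $\psi(t)$ be a smooth cutoff, supported in these late times and eventually equal to one. Then

$$
\mathcal L^\varepsilon(\psi v)=\psi'v-\psi\big(\mathcal Q(h^\varepsilon-h_a)-\mathcal Q(\tilde h-h_a)\big).
$$

Take $w=e^{\lambda(t_1-|t-t_1|)}$, for which $\|\psi v\|_{w,4}$ is finite. Proposition 4.3 and (4.6) give

$$
\|\psi v\|_{w,4}\le C'+C\varepsilon^2\|\psi v\|_{w,4},
$$

with $C'$ independent of $t_1$. Absorbing the last term and letting $t_1\to\infty$, we obtain $\|v\|_{X([t,t+1])}=O(e^{-\lambda t})$.

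The first choice of $\tilde h$ shows that $h^\varepsilon(\cdot+nP)$ converges to a periodic solution, with the stated rate. The second shows that this solution depends only on $\bar U$. ∎

## 5. Design of the control

### 5.1. Proof of Theorem 3.1

After mollifying and reducing $\eta$, we may assume that $\bar h$ is smooth. This preserves its mean and any evenness. Enlarge $R$ so that $R^{-1}\le\bar h\le R$.

We first leave the wall at rest. By (P1), there is $t_0\in(0,T/2)$ such that all the solutions exist on $[0,t_0]$, take values in $[1/(2R),2R]$, and are uniformly bounded in $C^\infty([t_0/2,t_0]\times\mathbb T)$.

We then use a single frequency $\omega>(4R)^3$. The functions $D=D_\omega$ and $F=F_\omega$ are positive on $(0,4R]$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For constants $K,\sigma_1\ge1$ to be chosen, put

$$
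\kappa=1/K,\qquad \sigma=K(t-t_0),\qquad \hat U=m+\chi(\sigma-\sigma_1)(\bar h-m).
$$

Choose the envelopes

$$
a=\sqrt K\,\chi(\sigma),\qquad b=a\beta,\qquad
\beta=\frac{D(\hat U)\nabla\hat U-\nabla\Delta^{-1}\hat U_\sigma}{F(\hat U)} .
$$

They depend on neither $h_0$ nor $(B,g)$. Equation (4.2) becomes

$$
U_\sigma=\mathcal A_\kappa(U):=\chi(\sigma)^2\,\nabla\cdot\big(D(U)\nabla U-F(U)\beta\big)-\kappa\nabla\cdot\big(U^3\nabla(\Delta U+g(U))\big). \tag{5.1}
$$

By construction, $\hat U$ solves (5.1) with $\kappa=0$.

For even $k$ we use the norm $\|V\|_k^2=\|V\|_0^2+\|\Delta^{k/2}V\|_0^2$. Fix $\delta_0\le1$ such that $\|V\|_6\le\delta_0$ implies $|V|\le1/(4R)$.

**Lemma 5.1.** *Let $G$ be a smooth solution of (5.1) with $\kappa=0$ and values in $[1/(2R),2R]$. Let $U$ be a smooth solution with $0<\kappa\le1$, and put $V=U-G$. As long as $\|V\|_6\le\delta_0$, we have for every even $k\ge6$*

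$$
\frac{d}{d\sigma}\|V\|_k^2+\chi^2\|V\|_k^2\le C_k\big(\|V\|_0^2+\kappa\big). \tag{5.2}
$$

*The constant $C_k$ is independent of $\kappa$ and of $(B,g)\in\mathscr P$. It depends on $G,\beta$ only through bounds on their spatial derivatives.*

*Proof.* The function $U$ is bounded in $C^4$ and takes values in $[1/(4R),4R]$. The difference of the second-order terms is $\chi^2\nabla\cdot(D(U)\nabla V+r)$, where

$$
r=(D(U)-D(G))\nabla G-(F(U)-F(G))\beta,\qquad \|r\|_k\le C\|V\|_k .
$$

By the Moser commutator estimate, its $H^k$ inner product with $V$ is at most $\chi^2(-c\|V\|_{k+1}^2+C\|V\|_k^2)$. By interpolation, this is at most $\chi^2(-\|V\|_k^2+C\|V\|_0^2)$.

The same commutator estimate gives

$$
\Delta^{k/2-1}\nabla\cdot\big(U^3\nabla(\Delta U+g(U))\big)=U^3\Delta^{k/2+1}V+e,\qquad \|e\|_0\le C(1+\|V\|_{k+1}).
$$

Pairing with $\Delta^{k/2+1}V$ shows that the last term of (5.1) contributes at most $\kappa(-c\|V\|_{k+2}^2+C\|V\|_{k+1}^2+C)$. This is at most $C\kappa$, by interpolation and $\|V\|_0\le1$. ∎

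Put $\sigma_2=\sigma_1+1$ and $\varrho=D(\bar h)/F(\bar h)>0$.

**Lemma 5.2.** *There are $c_0,\delta_1,\kappa_1>0$, independent of $\sigma_1$ and $(B,g)$, with the following property. If $\sigma\ge\sigma_2$, $\kappa\le\kappa_1$ and $\|U-\bar h\|_6\le\delta_1$, then every smooth mean-zero $W$ satisfies*

$$
\int\varrho\,W\,\mathcal A_\kappa'(U)W\,dx\le-c_0\int\varrho\,W^2dx. \tag{5.3}
$$

*Proof.* Let $\Psi'=D/F$. For $\sigma\ge\sigma_2$,

$$
\mathcal A_0(U)=\nabla\cdot\big(F(U)\nabla(\Psi(U)-\Psi(\bar h))\big),\qquad
\mathcal A_0'(\bar h)W=\nabla\cdot\big(F(\bar h)\nabla(\varrho W)\big).
$$

After two integrations by parts, the term multiplied by $\kappa$ contributes at most $\kappa(-c\|\Delta W\|_0^2+C\|W\|_1^2)$. The left side of (5.3) is therefore at most

$$
-\int F(\bar h)|\nabla(\varrho W)|^2dx+C(\delta_1+\kappa_1)\|W\|_1^2 .
$$

Since $\int\varrho^{-1}(\varrho W)\,dx=0$, Poincaré's inequality gives $\|W\|_1\le C\|\nabla(\varrho W)\|_0$. It remains to take $\delta_1$ and $\kappa_1$ small. ∎

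Decrease $\delta_1\le\delta_0$ so that $\|V\|_6\le\delta_1$ implies $|V|\le\eta/2$. Let $U$ solve (5.1) from $h(t_0)$. We follow it through three stages. In each stage, the smallness required by the lemmas is maintained by continuity, and (P1) then continues the solution. All constants are uniform in $h_0$ and $(B,g)$.

*Flattening: $0\le\sigma\le\sigma_1$.* Here $\beta=0$. Let $G$ solve $G_\sigma=\chi^2\nabla\cdot(D(G)\nabla G)$ from $h(t_0)$. Up to a change of time, this is a uniformly parabolic second-order equation. By the maximum principle and classical regularity [9], $G$ is global, takes values in $[1/(2R),2R]$, and has uniformly bounded derivatives.

The $L^2$ energy estimate and interpolation give $\|G(\sigma)-m\|_6\le Ce^{-c\sigma}$. By (5.2) and Gronwall's inequality, for small $\kappa$,

$$
\|U(\sigma_1)-m\|_6\le Ce^{-c\sigma_1}+C(\sigma_1)\kappa^{1/2}.
$$

*Transfer: $\sigma_1\le\sigma\le\sigma_2$.* Apply (5.2) with $G=\hat U$. With $C$ independent of $\sigma_1$, we obtain

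$$
\|U(\sigma)-\hat U(\sigma)\|_6^2\le C\big(\|U(\sigma_1)-m\|_6^2+\kappa\big).
$$

*Holding: $\sigma\ge\sigma_2$.* Put $V=U-\bar h$, which has mean zero. Integrate (5.3) along the segment from $\bar h$ to $U$, and use $\mathcal A_\kappa(\bar h)=O(\kappa)$. This gives $\|V(\sigma)\|_0\le C(\|V(\sigma_2)\|_0+\kappa)$. Then (5.2), with $G=\bar h$, gives

$$
\|V(\sigma)\|_6^2\le C\big(\|V(\sigma_2)\|_6^2+\kappa\big),
$$

with $C$ independent of $\sigma$ and $\sigma_1$.

Now choose $\sigma_1$ large. Then choose $K$ so large that $\kappa\le\kappa_1$, that $\sigma_2/K\le T/2$, that $c_0K\ge2\lambda$, and that the three stages keep the relevant differences below $\delta_1/2$ in $H^6$. The solution $U$ is then global, with $U\ge1/(4R)$, and $|U-\bar h|\le\eta/2$ for $t\ge T$. Estimate (5.2) for all even $k$, together with the equation, bounds $U$ uniformly in $C_b^\infty$ on $t\ge t_0/2$.

For $t\ge T$, (5.3) shows that mean-zero solutions of the linearised equation decay at rate $c_0K$. On $[t_0/2,T]$ their growth is uniformly bounded. Thus (S) holds uniformly. For $t\ge T$, the derivative $U_t$ is such a solution, so $U(t)$ converges to a limit $\bar U$. Integrating (5.3) along the segment between two solutions shows that $\bar U$ does not depend on $h_0$.

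Theorem 4.1 therefore applies on $I=[t_0/2,\infty)$, with one $\varepsilon_0$ for all data and parameters. A sufficiently small $\varepsilon$ gives conclusions 1–3 and $|s|\le\eta$.

If $\bar h$ is even, then $b_k$ is odd in $x_k$ and even in any other variable, so $s$ and $f$ are even. If $\bar h$ is constant, then $b=0$ and $f$ has the stated form. ∎

### 5.2. An explicit criterion for the flat film

**Corollary 5.3.** *Fix $(B,g)$, and let the constants $a,\omega,m>0$ satisfy*

$$
a^2D_\omega(m)>m^3\big(g'(m)-\pi^2/L^2\big). \tag{5.4}
$$

*Take $s=\varepsilon a\chi(t-1)\cos(\omega t/\varepsilon^4)\sum_k\cos(x_k/\varepsilon)$. There are $\delta,C>0$ such that, for all small $\varepsilon$, every film with mean $m$ and $\|h_0-m\|_N\le\delta$ converges exponentially to the same periodic solution. This solution lies within $C\varepsilon$ of $m$.*

*Proof.* The constant $m$ solves (4.2). For $t\ge2$, the spatial part of the linearisation at $m$ has symbol

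$$
|\xi|^2\big(m^3|\xi|^2-m^3g'(m)+a^2D_\omega(m)\big).
$$

By (5.4), this is at least $c|\xi|^4$ for $|\xi|\ge\pi/L$. The linearisation at any $C^4$-nearby function is therefore coercive on mean-zero functions.

By continuous dependence, smoothing and the principle of linearised stability [11], solutions of (4.2) with mean $m$ that start near $m$ converge to $m$. For $t\ge1/2$ they stay $C^4$-close to $m$ and are uniformly bounded in $C_b^\infty$. Coercivity gives (S), and Theorem 4.1 applies. ∎

If the inequality in (5.4) is reversed, the same symbol shows that the flat state of the averaged equation is linearly unstable.

**Example.** Example 1 of [1] has $N=1$, $L=3\pi$, $g(h)=h$ and $m=1$. Without control, the flat film is unstable. For $\omega=2$ we have $D_2(1)=261/125$, and (5.4) reads $261a^2/125>8/9$. A sufficiently short standing wave of maximal slope $a=2/3$ therefore holds nearby films within $O(\varepsilon)$ of the flat state at large times.

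### 5.3. Proof of Theorem 3.2

Each wave contributes $D_\omega$ with a nonnegative factor $a^2$. The change of sign of $D_\omega$ compensates for this restriction.

**Lemma 5.4.** *Let $Y\subset(0,\infty)$ be a compact interval. Finite combinations of the functions $D_\omega$, $\omega>0$, with positive coefficients are dense in $C^2(Y)$. So is the linear span of the functions $F_\omega$.*

*Proof.* We have

$$
\frac{d}{du}\,\frac{u^{1-N/8}}{(1+u)^2}=-\frac{u^{-N/8}}{8}\,\frac{(8+N)u-(8-N)}{(1+u)^3}.
$$

The substitution $u=\omega^2/h^6$ therefore gives

$$
\int_0^\infty D_\omega(h)\,\omega^{-1-N/4}\,d\omega=0\qquad(h\in Y). \tag{5.5}
$$

The integral converges in $C^2(Y)$, because $\|D_\omega\|_{C^2(Y)}\le C\min(\omega^2,\omega^{-2})$.

Suppose that the positive combinations are not dense. By the Hahn–Banach theorem, there is a nonzero continuous functional $\ell$ with $\ell(D_\omega)\ge0$ for all $\omega$. Then (5.5) forces $\ell(D_\omega)=0$ for all $\omega$. For small $\omega$ we have, in $C^2(Y)$,

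$$
D_\omega(h)=\frac94\sum_{n\ge0}(-1)^{n+1}\Big[(8+N)\tbinom{n+1}{2}+(8-N)\tbinom{n+2}{2}\Big]\omega^{2n+2}h^{-5-6n}.
$$

No coefficient vanishes. Thus $\ell$ annihilates $h^{-5}$ times every polynomial in $h^{-6}$. These functions are dense in $C^2(Y)$, a contradiction.

The second claim follows from the expansion $F_\omega=\frac32\sum_n(-1)^n\omega^{2n+1}h^{-1-6n}$ by the same density argument. ∎

Choose $Y$ so that its interior contains the closure of the set of values taken by members of $\mathscr U$. Let $\psi(t)$ be smooth, vanish near $0$, and equal one wherever $d$ or $q$ is nonzero. All approximations of coefficients below are in $C^2([0,T]\times\mathbb T\times Y)$.

First approximate $d$ by a finite sum of smooth products $\alpha(t,x)\varphi(h)$. Writing $\alpha\varphi=(\alpha+C)\varphi+C(-\varphi)$, we may assume that each $\alpha$ is positive. By Lemma 5.4, $d$ is then approximated by a sum $\sum_l\alpha_l(t,x)D_{\omega_l}(h)$ with $\alpha_l>0$. For these waves take $a_l=\psi\sqrt{\alpha_l}$ and $b_l=0$.

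These waves also produce the flux $-\frac12\psi^2\sum_lE_{\omega_l}\nabla\alpha_l$. We therefore approximate $q+\frac12\sum_lE_{\omega_l}\nabla\alpha_l$ by a finite sum $\sum_j\beta_j(t,x)F_{\omega_j}(h)$. Add the corresponding waves, with $a_j=\delta\psi$ and $b_j=\delta^{-1}\psi\beta_j$. They change the diffusion by $O(\delta^2)$, which we make small. Finally, perturb all the frequencies slightly, so that they are distinct odd multiples of a common small $\omega_0$.

The coefficients of (4.2) are now as close as we wish to those of (3.1). The two operators are therefore close in $C^1$, as maps from $X([0,T])$ to $L^2$, on a fixed neighbourhood of $\mathscr U$. The linearisation of (3.1) at $U\in\mathscr U$, with zero initial value, has a uniformly bounded inverse.

The contraction principle gives a solution $\tilde U$ of (4.2) with $\tilde U(0)=U(0)$ that is uniformly close to $U$ in $X([0,T])$. In particular, we can arrange that $\tilde U$ takes values in $Y$ and that $|\tilde U-U|\le\eta/2$. By (P2), these solutions form a bounded set in $C^\infty$. Theorem 4.1(a), with one sufficiently small $\varepsilon$, completes the proof. ∎

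## 6. Discussion

A flexible wall can control a film about which only rough bounds and the volume are known. The film responds to a wall ripple with a phase lag that depends on its local thickness. The mobility $h^3$ converts this response into a mean flux, which acts as a feedback on the thickness.

The results have four limitations.

- The force has size $\varepsilon^{-3}$, and we make no claim that it is optimal for the cost in [1].
- The theorems concern the lubrication model. In an experiment, the ripples must be long compared with the film thickness and slow enough for inertia to be negligible.
- The initial films are uniformly positive, so the reversal of rupture is not covered.
- We have taken $\gamma=0$. The proofs apply for any $\gamma$ if the actuator imposes the wall position. We do not treat an imposed force with $\gamma>0$.

## Appendix A. Derivation of the averaged flux

All identities here are identities of formal series in $\varepsilon$. Write $h=U+\varepsilon\zeta$ and $\Pi=\mathsf D^2(\zeta+s_1+\varepsilon s_2)$. Then

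$$
j=h^3\Big(\varepsilon^{-2}\mathsf D\Pi+\nabla(\Delta U+g(U))+\nabla_y\big(g'(U)h_1+Bs_1\big)+O(\varepsilon)\Big).
$$

Since $\langle\mathsf D\Pi\rangle=0$,

$$
\langle j\rangle=U^3\nabla(\Delta U+g(U))+3U^2\varepsilon^{-1}\langle\zeta\,\mathsf D\Pi\rangle+3U\langle\zeta^2\,\mathsf D\Pi\rangle+O(\varepsilon). \tag{A.1}
$$

This series has no term below $\varepsilon^{-1}$, so $\langle r_1\rangle=\langle r_2\rangle=0$. The equations for $h_1$ and $h_2$ are therefore

$$
\partial_\tau\zeta+\mathsf D\cdot(U^3\mathsf D\Pi)=-3\varepsilon U^2\nabla_y\cdot(\zeta\nabla_y\Pi)+O(\varepsilon^2). \tag{A.2}
$$

At leading order, $\zeta$ and $\Pi$ contain only odd multiples of $\omega_0$. Hence the cubic average in (A.1) is $O(\varepsilon)$. The right side of (A.2) generates only even multiples at order $\varepsilon$, and these are orthogonal to the leading terms. We may therefore discard it when computing $\langle\zeta\,\mathsf D\Pi\rangle$ modulo $\varepsilon^2$. Distinct pairs $(l,k)$ are also orthogonal, so we treat one pair at a time.

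Write $a=a_l$, $b=b_{l,k}$, $\omega=\omega_l$, $z=\omega/U^3$ and $\Gamma=1+z^2$. A prime now denotes $\partial_{x_k}$. The relevant components of $s_1+\varepsilon s_2$, $\zeta$ and $\Pi$ are the real parts of $e^{i\omega\tau}$ times, respectively,

$$
a\cos y_k-i\varepsilon b\sin y_k,\qquad Z\cos y_k+\varepsilon Z_1\sin y_k,\qquad P\cos y_k+\varepsilon P_1\sin y_k .
$$

The definition of $\Pi$ gives

$$
P=-(Z+a),\qquad P_1=-Z_1+ib+2P'.
$$

Equation (A.2) gives $i\omega Z=U^3P$ and $i\omega Z_1=U^3P_1+U^3P'+(U^3P)'$. Equivalently,

$$
P=izZ,\qquad P_1=izZ_1-P'-izZ'.
$$

Hence

$$
Z=-\frac{a}{1+iz},\qquad Z_1=\frac{ib+3P'+izZ'}{1+iz}.
$$

With $e_k$ the $k$th unit vector, the contribution to $\langle\zeta\,\mathsf D\Pi\rangle$ is

$$
\frac{\varepsilon}{4}\operatorname{Re}\big[\bar Z\nabla P+e_k(\bar ZP_1-\bar Z_1P)\big]+O(\varepsilon^2).
$$

There is no term of order $\varepsilon^0$, so (A.1) contains no negative powers.

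Direct calculation gives $\operatorname{Re}(\bar Z\nabla P)=a^2z\nabla z/\Gamma^2$. Using $\operatorname{Re}Z=-a/\Gamma$ and $\operatorname{Im}P=-az/\Gamma$, we also find

$$
\begin{aligned}
\operatorname{Re}(\bar ZP_1-\bar Z_1P)&=-2z\operatorname{Im}(\bar ZZ_1)-2\operatorname{Re}(\bar ZP')\\
&=\frac{2az}{\Gamma}\big(b+3\operatorname{Im}P'+z\operatorname{Re}Z'\big)-\frac{2a^2zz'}{\Gamma^2}\\
&=\frac{2z}{\Gamma}\,ab-\frac{8z^2}{\Gamma^2}\,aa'+\frac{8z(z^2-1)}{\Gamma^3}\,a^2z'.
\end{aligned}
$$

Summing over $k$, the frequency $\omega_l$ adds to (A.1) the flux

$$
\frac{3U^2}{4}\Big(\frac{z\,[N\Gamma+8(z^2-1)]}{\Gamma^3}\,a_l^2\nabla z+\frac{2z}{\Gamma}\,a_lb_l-\frac{8z^2}{\Gamma^2}\,a_l\nabla a_l\Big).
$$

Since $\nabla z=-3z\nabla U/U$, this is the flux in (4.2)–(4.3).
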